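# When Are Optimal Prices Quality Consistent? Price Ladders under Independent Shocks and Mixtures of Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quality consistency constraint, or price ladder, forbids a seller to charge less for a better product. We ask when a seller who can choose any real prices obeys this rule voluntarily. We first take utilities that are linear in price, with independent and identically distributed shocks and a deterministic no purchase utility. Better products have larger mean utilities net of cost and no larger price sensitivities. If the reversed hazard rate $f/F$ of the shocks is log-concave, as it is for normal and logistic shocks, then markups are nondecreasing in quality at every stationary point of the profit. If it is strictly log-convex and the price sensitivity is common, then optimal markups strictly decrease in quality. Gumbel shocks lie on the boundary. With $n$ products and zero costs, the worst case ratio between the unconstrained and constrained optimal revenues is $\Theta(\log n)$. We then take mixtures of logit models with a common price sensitivity. Optimal markups are nondecreasing in quality for all costs and segment sizes if and only if the segments satisfy a single crossing condition, with no purchase counted as the lowest quality. As a consequence, pricing under these mixtures admits a polynomial time approximation scheme for any number of segments.

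---

Customers expect a better product to cost more, so pricing systems often enforce this order. Davis, Topaloglu and Williamson (2017) show how to optimize prices under such a rule when customers follow the nested logit model. Their work leaves open a question that comes before the algorithms. When does the rule conflict with profit maximization, and how costly is the conflict? When there is no conflict, the constraint can be dropped, and it also tells us where to look for the unconstrained optimum.

Logit models say little about this question. With a common price sensitivity, they assign the same markup to all products, whatever their quality. Under probit or mixed logit demand, markups differ across products, but the first order conditions have no closed form solution and the profit need not be concave. Two forces also pull in opposite directions. A better product can bear a larger markup, while a worse product may deserve a larger markup because it draws customers away from the better one. We determine which force prevails in two broad families of choice models.

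**Main Results and Contributions.** Prices are continuous throughout. In the first family, utilities have independent shocks with a common distribution $F$ and density $f$, and the no purchase utility is deterministic. Products are ordered by increasing mean utility net of cost and by decreasing price sensitivity.

- If $f/F$ is log-concave, then markups follow this order at every stationary point (Theorem 3). This covers normal shocks and any number of products. With a common price sensitivity, every quality consistency constraint that agrees with both mean utilities and costs is redundant (Corollary 4).
- If $f/F$ is log-convex and the price sensitivity is common, then optimal markups follow the opposite order (Theorem 5). The equal markups under Gumbel shocks are therefore a boundary case.
- With zero costs, a price ladder reduces the optimal revenue by a factor of at most $2H_n$, where $H_n=1+1/2+\ldots+1/n$. Under Fréchet shocks, the factor can exceed $H_n/9$ (Theorem 6).

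In the second family, customers belong to segments, each following a multinomial logit model. Suppose that the price sensitivity is common.

- Optimal markups follow quality for all costs and segment sizes exactly when the segments can be ranked by how much they value every step up in quality, starting from no purchase (Theorems 7 and 8). This includes one random coefficient, with any finite distribution, on a nonnegative quality index.
- Under this condition, the unconstrained problem has a polynomial time approximation scheme whose running time is linear in the number of segments (Theorem 9).

The ordering results extend to nests and to dynamic pricing with upgrades. When the no purchase utility in the first family is random, only part of Theorem 3 survives, and we prove that the full statement can fail.

**Related Literature.** Price ladders appear as constraints in Rusmevichientong et al. (2006), Aggarwal et al. (2004), Davis et al. (2017) and Pham and Mai (2026b). Equal or adjusted equal markups are established for nested logit models by Li and Huh (2011) and Gallego and Wang (2014), and for generalized extreme value models by Zhang et al. (2018).

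The closest result to Theorem 3 is due to Alptekinoğlu and Semple (2016). They use the closed form of the exponomial model to show that its markups increase with mean utility. Anderson and de Palma (2001) order the markups of competing single product firms, which have no reason to avoid cannibalization. Akçay et al. (2010) order prices in a vertical model without idiosyncratic shocks. We know of no earlier ordering theorem for a multiproduct seller under normal shocks or under a nonparametric class of shocks. Our proof uses the classical fact that likelihood ratio ordered weights preserve a single sign change; see Karlin (1968) and Athey (2002). The difficulty is that both the weights and the sign pattern depend on the unknown prices.

For mixtures of logit models, Li et al. (2019) derive the first order condition that we use and compare markups through it. The algorithms of van de Geer and den Boer (2022) and Pham and Mai (2026a) allow arbitrary segment intercepts and product specific sensitivities, but their running times are exponential in the number of segments. Theorem 9 removes this dependence under our assumptions. Its rounding and dynamic programming steps adapt known ideas. These are the schemes of Aggarwal et al. (2004) for price ladders and of Chawla et al. (2022) for items that all customers rank alike, and a discounting argument usually credited to Nisan; see Balcan et al. (2008). The new ingredient is that the unconstrained optimum is a ladder, although customers disagree about which product is best.

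**Organization.** Section 1 treats independent shocks and Section 2 treats mixtures of logit models. Section 3 gives the extensions. Section 4 concludes.

## 1 Price Ladders under Independent Shocks

This section relates the order of the optimal markups to the shape of the shock distribution.

### 1.1 Problem Formulation

The products are $N=\{1,\ldots,n\}$. Product $j$ has price $p_j\in\Re$, unit cost $c_j$ and markup $m_j=p_j-c_j$. Its utility is $\alpha_j-\beta_jp_j+\epsilon_j$, where $\beta_j>0$. Leaving without a purchase has utility zero, and the customer takes the option with the largest utility. We write
$$a_j=\alpha_j-\beta_jc_j,\qquad x_j=a_j-\beta_jm_j,\qquad h_j=1/\beta_j .$$
Thus, the utility of product $j$ is $x_j+\epsilon_j$. We call $a_j$ the net quality and $x_j$ the mean utility.

The shocks $\epsilon_j$ are independent with distribution function $F$, and their positive parts have finite mean. The density $f$ is bounded and continuous on $\Re$. It is positive exactly on an interval $(b,\infty)$, where $b=-\infty$ is allowed. Product $j$ is purchased with probability
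$$D_j=\int_0^\infty f(t-x_j)\prod_{l\ne j}F(t-x_l)\,dt>0,$$
and the unconstrained pricing problem is
$$z^*=\max_{m\in\Re^n}\ \Pi(m),\qquad \Pi(m)=\sum_{j\in N}m_jD_j. \tag{1}$$
A *stationary point* is a vector $m$ at which all partial derivatives of $\Pi$ vanish. The *price ladder* is the constraint $p_1\le\ldots\le p_n$. We say that the products are *ordered by quality* if
$$a_1\le a_2\le\ldots\le a_n\qquad\text{and}\qquad\beta_1\ge\beta_2\ge\ldots\ge\beta_n. \tag{2}$$

The *reversed hazard rate* is $r=f/F$, defined on $(b,\infty)$. Four examples follow.

| Shocks | $r(t)$ | Shape of $\ln r$ |
|---|---|---|
| Standard normal | $f(t)/F(t)$ | strictly concave |
| Logistic | $1/(1+e^t)$ | strictly concave |
| Gumbel | $e^{-t}$ | linear |
| Fréchet with shape $\xi>1$ | $\xi\,t^{-\xi-1}$ for $t>0$ | strictly convex |

For the first row, we have $(\ln r)'=-t-r$, so that $(\ln r)''=-1+r\,(t+r)=-\mathrm{Var}(\epsilon\mid\epsilon\le t)<0$.

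If $r$ is log-concave or log-convex, then it is nonincreasing and tends to zero. Indeed, since $r=(\ln F)'$, its integral diverges near $b$ and converges near $\infty$. Suppose that $r(s)<r(t)$ for some $s<t$. Log-concavity would make $r$ integrable on $(b,s)$, and log-convexity would keep it above $r(t)$ on $(t,\infty)$. Both are impossible.

### 1.2 Connection to a Single Crossing Property

We write the first order conditions so that different products can be compared. Fix $m$, and let $G(t)=\prod_{l\in N}F(t-x_l)$ and $r_j(t)=r(t-x_j)$. If $G(0)>0$, then each $r_j$ is positive, bounded and integrable on $[0,\infty)$. For $h,\mu>0$, we then define
$$\Psi_j(h,\mu)=\int_0^\infty r_j(t)\,G(t)\Big[h+\sum_{l\in N}(m_l-\mu)\,r_l(t)\Big]dt-\mu\,r_j(0)\,G(0). \tag{3}$$

**Lemma 1** *Problem* (1) *has an optimal solution, and every optimal solution is a stationary point. At every stationary point, we have $G(0)>0$, and $m_j>0$ and $\Psi_j(h_j,m_j)=0$ for all $j\in N$.*

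*Proof.* Raising all negative markups to zero does not reduce the profit from any customer, so it suffices to maximize over $m\ge0$. We have $m_jD_j\le m_j(1-F(\beta_jm_j-a_j))$, which tends to zero as $m_j\to\infty$. Hence, $\Pi$ extends continuously to $[0,\infty]^n$, where an infinite markup removes the product, and it attains its maximum there. Replacing an infinite markup by a positive number above all finite markups strictly increases the profit, because every customer who switches yields more. So the maximizer is finite.

For $l\in N\setminus\{j\}$, let
$$S_{jl}=\int_0^\infty f(t-x_j)f(t-x_l)\prod_{i\ne j,l}F(t-x_i)\,dt,\qquad S_{j0}=f(-x_j)\prod_{i\ne j}F(-x_i).$$
Since $f$ is bounded, dominated convergence gives $\partial D_l/\partial x_j=-S_{jl}$. The no purchase probability $G(0)$ has derivative $-S_{j0}$. As all probabilities add up to one, we get
$$h_j\frac{\partial\Pi}{\partial m_j}=h_jD_j+\sum_{l\in N\setminus\{j\}}(m_l-m_j)S_{jl}-m_jS_{j0}. \tag{4}$$
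In particular, optimal solutions are stationary.

Consider a stationary point. If the smallest markup $m_j$ were nonpositive, then (4) would be positive, so all markups are positive. Adding (4) over $j$ and using $S_{jl}=S_{lj}$ gives $\sum_jm_jS_{j0}=\sum_jh_jD_j>0$. Thus, some $S_{j0}$ is positive, which forces $G(0)>0$. It follows that $D_j=\int_0^\infty r_jG$, $S_{jl}=\int_0^\infty r_jr_lG$ and $S_{j0}=r_j(0)G(0)$. So the right side of (4) equals $\Psi_j(h_j,m_j)$. $\square$

At a stationary point, we can collect the terms in (3) as
$$\Psi_j(h,\mu)=hD_j+X_j-\mu Y_j, \tag{5}$$
where $X_j,Y_j>0$ do not depend on $(h,\mu)$. Thus, $\Psi_j$ is strictly increasing in $h$ and strictly decreasing in $\mu$.

The index $j$ enters (3) only through the leading weight $r_j$. The next lemma uses this fact to carry the sign of $\Psi$ from one product to another. We set $\sigma=1$ when we assume that $r$ is log-concave and $\sigma=-1$ when we assume that it is log-convex.

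**Lemma 2** *Consider a stationary point and $h,\mu>0$. Suppose that some $\bar x\in\{x_1,\ldots,x_n\}$ satisfies*
$$\sigma\,(m_l-\mu)(x_l-\bar x)\ge0\qquad\forall\,l\in N. \tag{6}$$
*If $\sigma x_i\ge\sigma x_k$ and $\Psi_k(h,\mu)\ge0$, then $\Psi_i(h,\mu)\ge0$. The conclusion is strict if $x_i\ne x_k$ and $\sigma\ln r$ is strictly concave.*

*Proof.* Since $\sigma\ln r$ is concave, the ratio $r(t-x)/r(t-x')$ is nondecreasing in $t$ whenever $\sigma x\ge\sigma x'$. Let $g(t)$ be the expression in brackets in (3). We have
$$\frac{g(t)}{r(t-\bar x)}=\frac{h}{r(t-\bar x)}+\sum_{l\in N}(m_l-\mu)\frac{r(t-x_l)}{r(t-\bar x)}.$$
The first term is nondecreasing because $r$ is nonincreasing. By (6), each ratio with a positive coefficient is nondecreasing, and each ratio with a negative coefficient is nonincreasing. So the whole expression is nondecreasing. As $g(t)\to h>0$, there is a finite $\tau\ge0$ such that $g\le0$ on $[0,\tau)$ and $g\ge0$ on $(\tau,\infty)$.

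Let $\kappa=r_i(\tau)/r_k(\tau)>0$. Since $r_i/r_k$ is nondecreasing, $r_i-\kappa r_k$ is nonpositive on $[0,\tau]$ and nonnegative on $[\tau,\infty)$. Therefore,
$$\Psi_i(h,\mu)-\kappa\,\Psi_k(h,\mu)=\int_0^\infty(r_i-\kappa r_k)\,G\,g\,dt-\mu\,\big(r_i(0)-\kappa r_k(0)\big)G(0)\ge0.$$
In the strict case, $r_i/r_k$ is strictly increasing, so the integrand is positive for all large $t$. $\square$

### 1.3 Characterizing Optimal Prices

Condition (6) asks markups and mean utilities to be aligned, which is close to what we want to prove. However, it asks for this at only one level $\mu$, and it holds automatically when $\mu$ is the largest markup. We can therefore work downward from the best product, ordering markups and mean utilities together.

**Theorem 3** *Assume that $r$ is log-concave and that* (2) *holds. Every stationary point of problem* (1) *satisfies*
$$m_1\le m_2\le\ldots\le m_n\qquad\text{and}\qquad x_1\le x_2\le\ldots\le x_n.$$
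*If $\ln r$ is strictly concave, then $m_i<m_j$ whenever $i<j$ and $(a_i,\beta_i)\ne(a_j,\beta_j)$.*

*Proof.* We show for $j=n,n-1,\ldots,1$ that $m_j\ge m_i$ and $x_j\ge x_i$ for all $i\le j$. Assume that this claim holds for all indices above $j$. Let
$$\mu=\max_{i\le j}m_i,\qquad\bar x=\max_{i\le j}x_i.$$
For $l\le j$, we have $m_l\le\mu$ and $x_l\le\bar x$. For $l>j$, the induction assumption gives $m_l\ge\mu$ and $x_l\ge\bar x$. Hence, (6) holds with $\sigma=1$.

First, we show that $m_j=\mu$. Choose $k\le j$ with $m_k=\mu$. By (2) and $0<m_j\le\mu$, we have
$$x_j=a_j-\beta_jm_j\ge a_k-\beta_k\mu=x_k.$$
Since $\Psi_k(h_k,\mu)=0$, Lemma 2 gives $\Psi_j(h_k,\mu)\ge0$. As $h_j\ge h_k$, we get $\Psi_j(h_j,\mu)\ge0=\Psi_j(h_j,m_j)$. By (5), it follows that $m_j\ge\mu$.

Second, we show that $x_j=\bar x$. Suppose that $x_i>x_j$ for some $i<j$. We now know that $\Psi_j(h_j,\mu)=0$, so Lemma 2 gives $\Psi_i(h_j,\mu)\ge0$. Using (5) for this inequality and for $\Psi_i(h_i,m_i)=0$, we obtain
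$$\beta_j\mu\le\frac{D_i+\beta_jX_i}{Y_i}\le\frac{D_i+\beta_iX_i}{Y_i}=\beta_im_i.$$
Thus, $x_i=a_i-\beta_im_i\le a_j-\beta_j\mu=x_j$, which is a contradiction. This completes the induction.

For the last statement, suppose that $i<j$, $(a_i,\beta_i)\ne(a_j,\beta_j)$ and $m_i=m_j=\mu$. Then $x_j>x_i$, and the two orderings give (6) with $\bar x=x_j$. The strict form of Lemma 2 yields $\Psi_j(h_j,\mu)\ge\Psi_j(h_i,\mu)>0$, contradicting Lemma 1. $\square$

If the costs are also nondecreasing, then every optimal price vector satisfies the price ladder. With a common price sensitivity, we can compare products one pair at a time, without assuming (2).

**Corollary 4** *Assume that $r$ is log-concave and $\beta_j=\beta$ for all $j$. At every stationary point, any two products with $\alpha_i\le\alpha_j$ and $c_i\le c_j$ satisfy $p_i\le p_j$.*

*Proof.* Sorting the products by net quality gives (2), however we break ties. If $a_i\le a_j$, then Theorem 3 gives $m_i\le m_j$, so that $p_i\le p_j$. If $a_i>a_j$, then it gives $x_i\ge x_j$, so that $\beta p_i=\alpha_i-x_i\le\alpha_j-x_j=\beta p_j$. $\square$

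Corollary 4 applies to every partial order that agrees with the intercepts and the costs, including ladders inside groups of products and ladders between groups. It also shows that identical products receive the same price. In particular, a single price is exactly optimal for a customer with independent and identically distributed normal valuations. For general discrete distributions, pricing is hard even with identical products (Chen et al. 2014).

### 1.4 Reversed Price Ladders

When $r$ is log-convex, the same argument runs in the opposite direction.

**Theorem 5** *Assume that $r$ is log-convex and $\beta_j=\beta$ for all $j$. In every optimal solution to problem* (1)*, $a_i<a_j$ implies $m_i\ge m_j$. If $\ln r$ is strictly convex, then it implies $m_i>m_j$.*

*Proof.* Let $h=1/\beta$. We first show that
$$x_i\le x_j\quad\Longrightarrow\quad m_i\ge m_j. \tag{7}$$
For this step only, index the products so that $x_1\ge\ldots\ge x_n$, breaking ties arbitrarily. Assume inductively that $m_l=\max_{i\le l}m_i$ for all $l>j$, and choose $k\le j$ with $m_k=\mu=\max_{i\le j}m_i$. Then (6) holds with $\sigma=-1$ and $\bar x=x_j$. Since $x_j\le x_k$, Lemma 2 gives $\Psi_j(h,\mu)\ge0$, so that $m_j\ge\mu$. This proves (7).

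Return to the original indices and let $a_i<a_j$. Suppose that $x_i>x_j$. Then $r_i\ge r_j$ on $[0,\infty)$, and the integrals of these two functions differ, so $D_i>D_j$. Exchanging $x_i$ and $x_j$ exchanges $D_i$ and $D_j$ and leaves the other probabilities unchanged. Since $\beta\,\Pi=\sum_l(a_l-x_l)D_l$, the exchange increases $\beta\,\Pi$ by $(a_j-a_i)(D_i-D_j)>0$, contradicting optimality. So $x_i\le x_j$, and (7) gives $m_i\ge m_j$.

Finally, let $\ln r$ be strictly convex and suppose that $m_i=m_j=\mu$. Then $x_i<x_j$, and (7) gives (6) with $\bar x=x_j$. The strict form of Lemma 2 yields $\Psi_i(h,\mu)>0$, which is a contradiction. $\square$

Thus, under Fréchet shocks and equal costs, the seller wants the best product to be the cheapest one.

### 1.5 Bounding the Cost of a Price Ladder

We now bound the loss from the constraint without any assumption on the shape of $r$. Let $z^{\rm lad}$ be the supremum of $\Pi$ over the prices that satisfy the price ladder. The upper bound uses the threshold decomposition of prophet inequalities, as in Chawla et al. (2010).

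**Theorem 6** *If all costs are zero and* (2) *holds, then $z^*\le2H_n\,z^{\rm lad}$. For every $n$, there is such an instance with Fréchet shocks and a common price sensitivity in which $z^*>(H_n/9)\,z^{\rm lad}$.*

*Proof.* Let $d_j(p)=1-F(\beta_jp-a_j)$ be the probability that product $j$ has positive utility at price $p$. For $p\ge0$, it is nondecreasing in $j$. Let $p^*$ be optimal, and set $z=z^*/2$ and $\rho_j=(p_j^*-z)^+d_j(p_j^*)$. Since $z^*\le z+\sum_j\rho_j$, we have $\sum_j\rho_j\ge z$. So, for some $s$, the $s$-th largest of the $\rho_j$ is at least $z/(sH_n)$. Let $S$ consist of $s$ products with the largest $\rho_j$, and define
$$\hat p_k=\max\big(\{z\}\cup\{p_j^*:j\in S,\ j\le k\}\big).$$
These prices satisfy the ladder. For $k\in S$, we have $\hat p_k=p_j^*$ for some $j\in S$ with $j\le k$, so $(\hat p_k-z)\,d_k(\hat p_k)\ge\rho_j\ge z/(sH_n)$.

Let $P_0$ be the no purchase probability under $\hat p$. Product $k$ is purchased whenever it alone has positive utility, which has probability at least $d_k(\hat p_k)P_0$. All prices are at least $z$, so
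$$\Pi(\hat p)\ge z(1-P_0)+P_0\sum_{k\in S}(\hat p_k-z)\,d_k(\hat p_k)\ge z/H_n.$$

For the second statement, take $F(t)=\exp(-t^{-2})$ for $t>0$ and $\beta_j=1$. Give the $k$-th best product net quality $-Tk$, where $T$ is large. If we price this product at $Tk$, then it has positive utility with probability $(1+o(1))(2Tk)^{-2}$ as $T\to\infty$. Hence, $\liminf_{T\to\infty}Tz^*\ge H_n/4$.

Consider prices that satisfy the ladder, which we may take to be nonnegative. Write the price of the $k$-th best product as $Ty_k$, so that $y_k$ is nonincreasing in $k$. Since $1-F(t)\le t^{-2}$, we have
$$T\,\Pi\le\sum_{k=1}^n\frac{y_k}{(y_k+k)^2}.$$
Let $u$ be the largest $k$ with $y_k\ge k$, or zero if there is none. Each term with $k\le u$ is at most $1/y_k\le1/u$. For $k>u$, we have $y_k<u+1\le k$. As $y/(y+k)^2$ increases on $[0,k]$, these terms add up to at most
$$\sum_{k>u}\frac{u+1}{(u+1+k)^2}\le\frac{u+1}{2u+1}\le1.$$
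Thus, $Tz^{\rm lad}\le2$, and the claim follows for large $T$. $\square$

## 2 Price Ladders under Mixtures of Logit Models

So far, all customers have attached the same value to quality. We now let this value vary, as in Mussa and Rosen (1978), and take the shocks to be Gumbel.

### 2.1 Problem Formulation

There are $K$ segments with sizes $\lambda_k\ge0$ that add up to one. For a customer in segment $k$, product $j$ has utility $\alpha_{kj}-\beta_jp_j+\epsilon_j$ and the no purchase option has utility $\epsilon_0$. The shocks $\epsilon_0,\ldots,\epsilon_n$ are independent standard Gumbel variables. With $a_{kj}=\alpha_{kj}-\beta_jc_j$, her purchase probabilities and the expected profit from her are
$$Q_{kj}=\frac{e^{a_{kj}-\beta_jm_j}}{1+\sum_{l\in N}e^{a_{kl}-\beta_lm_l}},\qquad\pi_k=\sum_{j\in N}m_jQ_{kj}.$$
We let $Q_{k0}$ be her no purchase probability and set $\alpha_{k0}=0$. The pricing problem is
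$$z^*=\max_{m\in\Re^n}\ \Pi(m),\qquad\Pi(m)=\sum_{k=1}^K\lambda_k\pi_k. \tag{8}$$
An optimal solution exists by the argument in Lemma 1.

We say that the segments are *single crossing* if they can be indexed so that
$$0\le\alpha_{k'1}-\alpha_{k1}\le\alpha_{k'2}-\alpha_{k2}\le\ldots\le\alpha_{k'n}-\alpha_{kn}\qquad\forall\,k<k'. \tag{9}$$
The main example is $\alpha_{kj}=\xi_j+\theta_kw_j$ with quality indices $0\le w_1\le\ldots\le w_n$. Here, the intercepts $\xi_j$ and the tastes $\theta_k$ are arbitrary.

### 2.2 Connection to a Fixed Point Representation

Differentiation gives $\partial\pi_k/\partial m_j=Q_{kj}(1-\beta_j(m_j-\pi_k))$. As in Li et al. (2019), a stationary point therefore satisfies
$$m_j=h_j+\sum_{k=1}^K\omega_{jk}\pi_k,\qquad\omega_{jk}=\frac{\lambda_kQ_{kj}}{\sum_{k'}\lambda_{k'}Q_{k'j}}. \tag{10}$$
The coefficients depend on $m$, but their likelihood ratio orders do not. This is what the next proof uses.

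**Theorem 7** *Assume that the segments are single crossing and $\beta_1\ge\ldots\ge\beta_n$. For all costs and segment sizes, every stationary point of problem* (8) *satisfies $m_1\le\ldots\le m_n$.*

*Proof.* Discard the segments of size zero. Fix a stationary point, and let $Q=(Q_{kj})$, with $j\in N$, and $\Omega=(\omega_{jk})$ be the matrices at this point. Equation (10) reads $m=h+\Omega Qm$. The rows of $\Omega$ add up to one and those of $Q$ add up to less than one, so
$$m=\sum_{t=0}^\infty(\Omega Q)^th. \tag{11}$$
The vector $h$ is nonnegative and nondecreasing. It is enough to show that $Q$ and $\Omega$ preserve these two properties. Recall that if the ratio of two probability vectors is nondecreasing, then every nondecreasing function has at least as large a mean under the first as under the second.

Let $y\in\Re^n$ be nonnegative and nondecreasing, and put $y_0=0$. For $k<k'$, the ratio $Q_{k'j}/Q_{kj}$ is proportional to $\exp(\alpha_{k'j}-\alpha_{kj})$. By (9), it is nondecreasing over $j=0,1,\ldots,n$. Hence, $(Qy)_{k'}\ge(Qy)_k\ge0$.

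For products $i<j$, the ratio $\omega_{jk}/\omega_{ik}$ is proportional to $\exp(\alpha_{kj}-\alpha_{ki})$, which is nondecreasing in $k$ by (9). Hence, $\Omega$ preserves both properties as well. $\square$

The expansion (11) does not use (9). It shows that $m\ge h$ at every stationary point of every mixture.

### 2.3 Characterizing Quality Consistent Mixtures

If the conclusion is to hold for all costs and segment sizes, then single crossing cannot be weakened.

**Theorem 8** *Fix the intercepts $\alpha_{kj}$ and a common price sensitivity $\beta$. The following statements are equivalent.*

*(a) The segments are single crossing.*

*(b) For all costs and segment sizes, every stationary point of problem* (8) *has nondecreasing markups.*

*(c) For all costs and segment sizes, some optimal solution to problem* (8) *has nondecreasing markups.*

*Proof.* Theorem 7 shows that (a) implies (b), and (b) implies (c) because an optimal solution exists. Assume (c). Take two segments $k$ and $k'$, give each size $1/2$, and let $\Delta_j=\alpha_{k'j}-\alpha_{kj}$. By (10),
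$$m_j=1/\beta+\pi_k+\omega_{jk'}\,(\pi_{k'}-\pi_k). \tag{12}$$
At a given point, $\omega_{jk'}$ is the same strictly increasing function of $\Delta_j$ for all products.

Suppose that $\Delta_i\ne0$ for some product $i$. Give this product cost zero and all others cost $C\ge0$. At a stationary point, each segment profit is at most $\sum_je^{a_{kj}}/\beta$, or the same expression with $k'$, because $\beta m_je^{-\beta m_j}\le1$. So (10) and (11) confine the markups to an interval $[1/\beta,\bar m]$ that does not depend on $C$. Uniformly over such markups, as $C\to\infty$,
$$\pi_{k'}-\pi_k\ \longrightarrow\ \frac{m_i}{1+e^{\beta m_i-\alpha_{k'i}}}-\frac{m_i}{1+e^{\beta m_i-\alpha_{ki}}}.$$
This limit has the sign of $\Delta_i$ and is bounded away from zero. For large $C$, statement (c) and (12) now show that $\Delta$ is nondecreasing if $\Delta_i>0$, and nonincreasing if $\Delta_i<0$.

If $\Delta$ had entries of both signs, then it would be constant, which is impossible. So one of $\Delta$ and $-\Delta$ is nonnegative and nondecreasing. Thus, any two segments are comparable in the sense of (9). This comparison is transitive, and sorting the segments by it gives (a). $\square$

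Costs enter (8) only through $a_{kj}$. Equivalently, single crossing characterizes when revenue maximizing prices satisfy the ladder for all segment sizes and all segment independent shifts of the intercepts.

### 2.4 Constructing Near-Optimal Prices

By Theorem 7, we only need to search over ordered markups. Let $M=2+\ln n+\max\{0,\max_{k,j}a_{kj}\}$. We count each arithmetic operation, exponential and logarithm as one step.

**Theorem 9** *Assume that the segments are single crossing and $\beta_j=\beta$ for all $j$. For every integer $q\ge5$, we can find nondecreasing markups with profit at least $(1-4/q)\,z^*$ in $K\,(n+1)^{O(q^2\log q)}\log M$ steps.*

*Proof.* Scale money so that $\beta=1$, and let $m^*$ be optimal. The definition of $\pi_k$ gives
$$\pi_k=\sum_j(m_j-\pi_k)\,e^{a_{kj}-m_j}\le\sum_je^{a_{kj}-\pi_k}.$$
So either $\pi_k<1$ or $e^{\pi_k}\le\sum_je^{a_{kj}}$, and in both cases $\pi_k\le M-1$. By (10), (11) and Theorem 7, we have $1\le m_1^*\le\ldots\le m_n^*\le M$.

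Let $\delta=1/q$ and $\rho=1+\delta^2$. Set $L=\lceil2q^2\ln q\rceil$ and $I=\lfloor\log_\rho M\rfloor$. We have $L\ge q$, $\rho^L\ge q$ and $1+\delta\le\rho^q\le e^\delta$. For each integer $i$, put $g_i=(1-\delta)\rho^i$. A *level vector* consists of integers $0\le\ell_1\le\ldots\le\ell_n\le I$, and it assigns markup $g_{\ell_j}$ to product $j$.

*A lower bound on the profit.* For a random customer, whose segment is $k$, let $W_j=a_{kj}+\epsilon_j$ and $W_0=\epsilon_0$. Given a level vector, let $E_i$ be the event that, for some product $j$ with $i\le\ell_j\le i+L$, the utility $W_j-g_{\ell_j}$ strictly exceeds

- $W_0$,
- $W_l-g_{\ell_l}$ for every $l$ with $i-L\le\ell_l<i$, and
- $W_l$ for every $l$ with $\ell_l<i-L$.

On $E_i$, the customer buys a product of level at least $i$. Therefore, the profit of the level vector is at least
$$\Lambda(\ell)=\sum_{i=-L}^I(g_i-g_{i-1})\,\mathbb P(E_i).$$

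*Maximizing the lower bound.* By the logit formula, $\mathbb P(E_i)=\sum_k\lambda_kV_{ki}^+/(1+V_{ki}^++V_{ki}^-)$, where
$$V_{ki}^+=\sum_{j:\,i\le\ell_j\le i+L}e^{a_{kj}-g_{\ell_j}},\qquad V_{ki}^-=\sum_{j:\,i-L\le\ell_j<i}e^{a_{kj}-g_{\ell_j}}+\sum_{j:\,\ell_j<i-L}e^{a_{kj}}.$$
Let $n_i$ be the number of products with level below $i$. Level vectors correspond to nondecreasing integer sequences with $n_i=0$ for $i\le0$ and $n_i=n$ for $i>I$. Since the levels are ordered, $\mathbb P(E_i)$ depends only on $n_{i-L},\ldots,n_{i+L+1}$. We can thus maximize $\Lambda$ through the dynamic program
$$J_i(n_{i-L},\ldots,n_{i+L})=\max_{n_{i+L+1}}\Big\{(g_i-g_{i-1})\,\mathbb P(E_i)+J_{i+1}(n_{i-L+1},\ldots,n_{i+L+1})\Big\}.$$
Here, the maximum is over the values that continue such a sequence, $J_{I+1}=0$, and the optimal value is $J_{-L}(0,\ldots,0)$. There are $I+L+1$ stages. Each has at most $(n+1)^{2L+2}$ transitions, and each transition takes $O(nK+L)$ steps. This gives the stated running time.

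*Comparison with the optimum.* Let $\ell_j=\lfloor\log_\rho m_j^*\rfloor$. This is a level vector, and it discounts each optimal markup by an amount that satisfies
$$\delta\,m_j^*\ \le\ m_j^*-g_{\ell_j}\ \le\ \delta(1+\delta)\,m_j^*. \tag{13}$$
Consider a customer who buys product $j$ under $m^*$. We claim that $E_i$ occurs whenever $\ell_j-L\le i\le\ell_j-q$.

Product $j$ was her best option, and the discount raises its utility by at least $\delta m_j^*$. The no purchase option gains nothing. A product $l$ with $i-L\le\ell_l<i$ has $m_l^*<\rho^i\le m_j^*/(1+\delta)$, so it gains less than $\delta m_j^*$ by (13). A product $l$ with $\ell_l<i-L$ has $m_l^*<\rho^{i-L}\le\delta m_j^*$, so it gains less than $\delta m_j^*$ even when its markup is removed entirely. This proves the claim.

For this customer, the sum of $g_i-g_{i-1}$ over the events $E_i$ that occur is at least
$$g_{\ell_j-q}-g_{\ell_j-L-1}\ \ge\ (e^{-\delta}-\delta)\,g_{\ell_j}\ \ge\ (1-2\delta)^2\,m_j^*.$$
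Taking expectations gives $\Lambda(\ell)\ge(1-4\delta)z^*$. The level vector found by the dynamic program has at least this value of $\Lambda$, and hence at least this profit. $\square$

If the costs are nondecreasing, then the resulting prices satisfy the ladder. The guarantee then holds for the constrained and unconstrained problems at once.

## 3 Extensions

We now add nests, inventories and randomness in the no purchase utility.

### 3.1 Price Ladders Inside and Between Nests

Replace each product $i$ by a nest. Product $j$ in nest $i$ has cost $c_{ij}$ and weight $v_{ij}=\exp(\xi_{ij}-b_ip_{ij})$, where $b_i>0$. Let $V_i=\sum_jv_{ij}$ and $\gamma_i\in(0,1]$. The customer first picks a nest as in Section 1 or Section 2. The mean utility of nest $i$ is $\gamma_i\ln V_i$, plus a term $\theta_{ki}$ for segment $k$ in the second case. She then picks product $j$ with probability $v_{ij}/V_i$. With a single logit segment, this is the nested logit model.

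Let $w_{ij}=\exp(\xi_{ij}-b_ic_{ij})$, $\bar V_i=\sum_jw_{ij}$ and $s_{ij}=v_{ij}/V_i$. The expected markup $R_i$ from a customer who picks nest $i$ satisfies
$$b_iR_i=\ln\frac{\bar V_i}{V_i}-\sum_js_{ij}\ln\frac{s_{ij}}{w_{ij}/\bar V_i}.$$
The sum is a relative entropy. For fixed $V_i$, the value of $R_i$ is therefore largest exactly when all markups in the nest agree, as in Li and Huh (2011).

So, at an optimum, nest $i$ acts as one product with price sensitivity $\gamma_ib_i$. Its net quality is $\gamma_i\ln\bar V_i$, plus $\theta_{ki}$ in segment $k$. Theorems 3, 5, 7 and 9 apply to optimal solutions whenever these nest level parameters meet their assumptions. Under the assumptions of Theorem 3 or 7 and zero costs, optimal prices satisfy both types of ladder in Davis et al. (2017).

### 3.2 Dynamic Pricing with Upgrades

With finite inventories, a scarce product of low quality can have a large opportunity cost, which works against the ladder. Upgrades, as studied by Gallego and Stefanescu (2009), remove this effect.

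Suppose that one customer arrives in each of finitely many periods and the seller maximizes expected revenue. A sale of product $j$ is filled at once with a unit of any product $l\ge j$ in stock, at the seller's choice. Only products that can be filled are offered. Customers evaluate the product that they pay for.

**Proposition 10** *Assume either the conditions of Corollary 4 with $\alpha_1\le\ldots\le\alpha_n$, or those of Theorem 7. In every period and inventory state, all optimal prices for the offered products satisfy the price ladder.*

*Proof.* Let $y$ be the inventory vector, $e_l$ the $l$-th unit vector and $J$ the value function of the next period. The current prices solve the static problem with costs
$$c_j=\min\{J(y)-J(y-e_l):l\ge j,\ y_l>0\}.$$
The set in this minimum shrinks as $j$ grows, so the costs are nondecreasing. The assumptions are inherited by the set of offered products, so Corollary 4 or Theorem 7 applies. $\square$

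### 3.3 Random No Purchase Utilities

We return to Section 1 and replace the deterministic option by one or more outside alternatives. They have fixed mean utilities, the largest being $\bar y$, and independent shocks from the same $F$. A single alternative with normal shocks gives the usual independent probit model. The alternatives can also be the products of competitors.

**Proposition 11** *In this model, assume that $r$ is log-concave and that* (2) *holds. If a stationary point satisfies $x_l\ge\bar y$ for all $l>j$, then $m_i\le m_j\le m_{j+1}\le\ldots\le m_n$ for all $i\le j$.*

*Proof.* Treat the outside alternatives as further products with markup zero, and include them in $G$ and in the sum in (3). The integral now runs over $\Re$ and the last term of (3) disappears. Note that $b=-\infty$, since a log-concave function is integrable on bounded intervals.

The integrals of $r_jr_lG$ are finite for $l\ne j$ because $f$ is bounded. For $l=j$, log-concavity gives, for $t\le0$,
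$$r(t)\le\frac{r(0)}{r(1)}\,r(t+1)\le-\frac{r(0)}{r(1)}\ln F(t).$$
Since $-\ln F(\epsilon)$ has mean one, we get $\int r_j^2G\le\int rf<\infty$.

The argument of Lemma 1 again gives $m_j>0$ and $\Psi_j(h_j,m_j)=0$, and (5) holds. Lemma 2 holds with (6) imposed on all alternatives. Its only new case is that $g\ge0$ on all of $\Re$, where the conclusion is immediate. We now run the induction of Theorem 3 from $n$ down to $j$, replacing $\bar x$ by $\max\{\bar x,\bar y\}$. The outside alternatives satisfy (6) because their markups are below $\mu$. The products already treated satisfy it because $x_l\ge\bar y$. The two steps of the induction are unchanged. $\square$

So the best product always has the largest markup. All markups are ordered if each of the products $3,\ldots,n$ is chosen at least as often as each outside alternative. Some such condition is needed, as the next result shows. Its proof is in the appendix.

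**Proposition 12** *With normal shocks and one outside alternative, there is an instance with three products and zero costs that satisfies* (2) *and in which no optimal solution satisfies the price ladder.*

## 4 Conclusions

Whether a quality consistency constraint binds can often be read from the choice model. With independent shocks and a deterministic no purchase utility, log-concavity of the reversed hazard rate orders the markups by quality. Under a common price sensitivity, log-convexity reverses this order. For mixtures of logit models with a common price sensitivity, single crossing is the exact condition for ordered markups across all costs and segment sizes, and it yields an approximation scheme.

Several questions remain. We have not shown that log-concavity is necessary in Theorem 3, or that stationary points are unique. Our ordering theorems use first order conditions, so they do not cover the finite price sets of Davis et al. (2017). The exponent in Theorem 9 is too large for practical use, and we do not know whether a fully polynomial scheme exists.

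## References

Aggarwal, G., Feder, T., Motwani, R. and Zhu, A. (2004), Algorithms for multi-product pricing, *in* 'Proceedings of ICALP', pp. 72–83.

Akçay, Y., Natarajan, H. P. and Xu, S. H. (2010), 'Joint dynamic pricing of multiple perishable products under consumer choice', *Management Science* **56**(8), 1345–1361.

Alptekinoğlu, A. and Semple, J. H. (2016), 'The exponomial choice model: A new alternative for assortment and price optimization', *Operations Research* **64**(1), 79–93.

Anderson, S. P. and de Palma, A. (2001), 'Product diversity in asymmetric oligopoly: Is the quality of consumer goods too low?', *Journal of Industrial Economics* **49**(2), 113–135.

Athey, S. (2002), 'Monotone comparative statics under uncertainty', *Quarterly Journal of Economics* **117**(1), 187–223.

Balcan, M.-F., Blum, A., Hartline, J. D. and Mansour, Y. (2008), 'Reducing mechanism design to algorithm design via machine learning', *Journal of Computer and System Sciences* **74**(8), 1245–1270.

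Chawla, S., Hartline, J. D., Malec, D. L. and Sivan, B. (2010), Multi-parameter mechanism design and sequential posted pricing, *in* 'Proceedings of STOC'.

Chawla, S., Rezvan, R., Teng, Y. and Tzamos, C. (2022), Pricing ordered items, *in* 'Proceedings of STOC'. arXiv:2106.04704.

Chen, X., Diakonikolas, I., Paparas, D., Sun, X. and Yannakakis, M. (2014), The complexity of optimal multidimensional pricing, *in* 'Proceedings of SODA'.

Davis, J. M., Topaloglu, H. and Williamson, D. P. (2017), 'Pricing problems under the nested logit model with a quality consistency constraint', *INFORMS Journal on Computing* **29**(1), 54–76.

Gallego, G. and Stefanescu, C. (2009), Upgrades, upsells and pricing in revenue management, Technical report, Columbia University.

Gallego, G. and Wang, R. (2014), 'Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities', *Operations Research* **62**(2), 450–461.

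Karlin, S. (1968), *Total Positivity*, Stanford University Press.

Li, H. and Huh, W. T. (2011), 'Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications', *Manufacturing & Service Operations Management* **13**(4), 549–563.

Li, H., Webster, S., Mason, N. and Kempf, K. (2019), 'Product-line pricing under discrete mixed multinomial logit demand', *Manufacturing & Service Operations Management* **21**(1), 14–28.

Mussa, M. and Rosen, S. (1978), 'Monopoly and product quality', *Journal of Economic Theory* **18**(2), 301–317.

Pham, H. G. and Mai, T. (2026a), Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Pham, H. G. and Mai, T. (2026b), Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Rusmevichientong, P., Van Roy, B. and Glynn, P. W. (2006), 'A nonparametric approach to multiproduct pricing', *Operations Research* **54**(1), 82–98.

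van de Geer, R. and den Boer, A. V. (2022), 'Price optimization under the finite-mixture logit model', *Management Science* **68**(10), 7480–7496.

Zhang, H., Rusmevichientong, P. and Topaloglu, H. (2018), 'Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters', *Operations Research* **66**(6), 1559–1570.

## Appendix: Proof of Proposition 12

The shocks are standard normal, and alternative $0$ has $x_0=0$ and $m_0=0$. Take $(a_1,a_2,a_3)=(-A,0,0)$ and $(\beta_1,\beta_2,\beta_3)=(B,B,1)$, with $A>0$ and $B\ge4$. An optimal solution exists as in Lemma 1. We use the standard facts that $r(t)\ge-t$, that $-1<r'<0$, and that $r'(t)\to-1$ as $t\to-\infty$.

Let $R$ be the optimal revenue when only product 3 is offered. Products 1 and 2 each earn at most $R/B$, so product 3 earns at least $R/2$ in an optimal solution. Hence, $\underline m\le m_3\le\bar m$ for positive constants that do not depend on $A$ or $B$.

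Suppose that an optimal solution has $m_1\le m_2\le m_3$. All markups are positive, so $x_1\le-A$ and $x_2,x_3\in[-B\bar m,0]$. Let $\mathbb E_j$ be expectation under the density proportional to $f(t-x_j)\prod_{l\ne j}F(t-x_l)$, where $l$ ranges over the other three alternatives. The first order conditions are
$$h_j+\sum_{l\ne j}(m_l-m_j)\,\mathbb E_j[r_l]=0. \tag{14}$$
For $y\le0$, the ratio $F(t-y)/F(t)$ is nonincreasing in $t$, and $f(t-y)/f(t)$ is proportional to $e^{yt}$.

Consider product 1. Its density is smaller in likelihood ratio order than the density proportional to $e^{-At}f(t)F(t)^3$, whose mass moves to $-\infty$ as $A\to\infty$. Therefore, $\mathbb E_1[r_0]\to\infty$. Since $r_l\ge r_0-B\bar m$ for $l=2,3$, equation (14) gives
$$(m_2+m_3-3m_1)\,\mathbb E_1[r_0]\le2B\bar m^2.$$
As $m_1\le m_2$, we obtain $m_3-2m_2\le o(1)$ when $B$ is fixed and $A\to\infty$.

Consider product 2. Dropping the nonpositive term $(m_1-m_2)\mathbb E_2[r_1]$ from (14) and rearranging, we get
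$$\frac{m_3}{2}\,\mathbb E_2[r_0-r_3]\ \le\ \frac1B+\frac{m_3-2m_2}{2}\,\mathbb E_2[r_0+r_3]. \tag{15}$$
We have $\mathbb E_2[r_3]\le\mathbb E_2[r_0]\le(\max f)/D_2$. Since $x_2\ge-B\bar m$, the probability $D_2$ has a positive lower bound that does not depend on $A$. So the right side of (15) is at most $1/B+o(1)$.

The density for product 2 is smaller in likelihood ratio order than $4fF^3$, so it puts mass at least $1/16$ on $t\le0$. Also, $r_0\ge r_3$ everywhere. The left side of (15) is thus at least
$$\zeta=\frac{\underline m}{32}\,\inf_{t\le0}\big\{r(t)-r(t+\underline m)\big\}>0,$$
which depends on neither $A$ nor $B$. Choosing $B>\max\{4,1/\zeta\}$ and then $A$ large enough contradicts (15). $\square$
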